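# Quantization Provably Improves Generalization: Exponential Separations from Full-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization is widely believed to act as an implicit regularizer. We prove that rounding the weights, and changing nothing else, can reduce the sample complexity of a neural network exponentially. We study a network of width $m$ in the neural tangent kernel (NTK) scaling, with quantized hidden weights and ternary output weights, trained by BinaryConnect without any penalty. We show that only $\tilde O(\sqrt m)$ units ever receive a nonzero output weight, even though these units may move far from their initialization. As a result, the trained network competes with every teacher of small variation norm.

We derive two separations. First, a ternary network learns every function of $k$ out of $d$ bits from $\mathrm{poly}(2^k,\log d)$ samples in time $d^{O(k)}$. Without rounding, the same network needs $\Omega(d/(k\log d))$ samples for each balanced such function, for any learning rate, weight decay and stopping rule. Second, a sufficiently wide ReLU network with binary hidden weights learns the Barron class with a sample size independent of the dimension. Without rounding, it stays in the kernel regime and needs $2^{\Omega(d)}$ samples on targets that the quantized network learns from $\mathrm{poly}(d)$.

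## 1 Introduction

Courbariaux et al. (2015) and Hubara et al. (2016) suggested that quantized networks can generalize better than full-precision ones. Zhang, Yin and Wang (2022) studied this belief through the NTK. They showed that unbiased stochastic rounding smooths the activation function, so that the eigenvalues of the kernel decay exponentially and its reproducing kernel Hilbert space (RKHS) shrinks.

A smaller RKHS does not by itself give a smaller test error, and one kernel cannot overcome the lower bounds that hold for all kernels. The original question therefore remains. Fix the architecture, the data and the random initialization, and run gradient descent with and without rounding. Can the quantized run generalize where the other fails, and why?

In this paper, we show that it can. The mechanism is the *dead zone* of the quantizer, the interval of real values that are rounded to zero. A unit whose output weight lies in the dead zone does not affect the prediction, and its hidden weights receive no gradient. Its real-valued buffer still accumulates the correlation between the unit and the residual, and the unit is *recruited* when the buffer leaves the dead zone. Our main contributions are as follows:

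- We prove that BinaryConnect recruits only $\tilde O(\sqrt m)$ of the $m$ units (Theorem 1). This gives global guarantees for the training loss and the test loss (Theorems 2 and 3). The proof does not linearize the network. Both layers may use the same learning rate, and a unit may be a deep binarized subnetwork with any bounded surrogate gradient.
- We prove that the architecture of Zhang et al. (2022), with a ternary output layer, learns the Barron class on every input distribution in the unit ball, with a dimension-free sample size (Theorem 5). Its full-precision version can need exponentially more samples (Theorem 6).
- We prove that a fully connected ternary network learns sparse polynomials of constant degree in polynomial time from polylogarithmically many samples (Theorem 7). Every rotation invariant learner needs almost linearly many (Theorem 8). This includes full-precision gradient descent outside the kernel regime.

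To our knowledge, these are the first super-polynomial separations in sample complexity between quantized and full-precision training of the same network.

## 2 Related work

**Quantized neural networks.** BinaryConnect is known to be a form of dual averaging or mirror descent (Bai et al., 2019; Ajanthan et al., 2021; Dockhorn et al., 2021; Jin et al., 2025). Our potential function comes from this view. Ma and Xiao (2025) give statistical guarantees for explicit quantizing penalties in linear regression. Jeong et al. (2025) prove recovery of a planted binary network from Gaussian inputs. Ying (2026) proves stability bounds for a straight-through recursion whose classifier is linear. Wang and Mahoney (2026) quantify the additional risk caused by stochastic rounding in a linear model. Buzaglo et al. (2024) show that a randomly sampled quantized interpolator generalizes when there is a narrow teacher. These results do not separate quantized from full-precision gradient training.

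**Theory of deep learning and NTK.** Wide full-precision networks in the NTK scaling train lazily (Jacot et al., 2018; Chizat et al., 2019). Bach (2017) showed that the variation norm avoids the curse of dimensionality. Wei et al. (2019) reach it with explicit regularization and a perturbed infinite-width flow. Chizat and Bach (2020) reach it with exponentially tailed losses, assuming that the flow converges.

**Sparse learning.** Thresholding an accumulated gradient is the idea behind linearized Bregman iterations (Yin et al., 2008). Bungert et al. (2022) use them to train sparse networks, and Heeringa et al. (2023) study the corresponding convex flow on measures for Barron functions. With frozen hidden weights, our output layer follows an iteration of this type. Our new ingredient is a bound that remains valid when the hidden weights move.

Lower bounds for rotation invariant learners go back to Ng (2004); see also Warmuth et al. (2021). Edelman et al. (2023) learn sparse parities with wide, sparsely initialized networks, using regularized updates with layer-wise schedules. They note that gradient truncation gives a logarithmic dependence on the dimension. They also propose selecting a good subnetwork among $k$-sparse neurons, and leave its analysis open. Theorem 7 shows that quantized training carries out such a selection.

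## 3 Preliminary

### 3.1 Kernel methods and variation norm

The output of a kernel method lies in a space of dimension $n$ determined by the $n$ training inputs. Averaged over $N$ orthonormal targets, its squared error is therefore at least $1-n/N$ (see Kamath et al., 2020).

Given units $\phi(w;\cdot)$, we say that $g=\sum_w c(w)\phi(w;\cdot)$ has *variation norm* at most $B$ if $\sum_w|c(w)|\le B$. For ReLU units with unit weight vectors, such functions form the Barron class.

### 3.2 Rotation invariant learners

A learner is *rotation invariant* if the law of its prediction does not change when one orthogonal matrix is applied to all the training inputs and to the test input.

Gradient descent is rotation invariant on any full-precision network whose first layer is fully connected and has i.i.d. centered Gaussian initial weights. Indeed, rotating the inputs and the initial weights together leaves every pre-activation unchanged throughout training. The same holds with minibatches, momentum, weight decay, isotropic weight noise, and hyperparameters chosen by validation.

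### 3.3 Training with quantized weights

BinaryConnect keeps a real-valued buffer for each weight. It evaluates the gradient at the rounded weights and applies the step to the buffers. The ternary quantizer is
$$Q_3(\alpha)=\mathrm{sign}(\alpha)\,\mathbf 1\{|\alpha|>1/2\}.$$
Apart from ties, this is the average of two binary weights with buffers $\alpha\pm1/2$.

We also allow the stochastic version $Q_3(\alpha+\xi)$, where $\xi$ is uniform on $[-\zeta,\zeta]$. Its dead zone is $[-\rho,\rho]$, with $\rho=1/2-\zeta$. The case $\zeta=0$ is rounding to nearest. The case $\zeta=1/2$ is unbiased stochastic rounding, which has no dead zone. We take $0\le\zeta<1/2$.

## 4 Sparsity of quantized neural network

### 4.1 Notations

The training set $(x_k,z_k)_{k\le n}$ is an i.i.d. sample. The loss $\ell(y,z)\ge0$ is convex and 1-Lipschitz in $y$, and $\ell(0,z)\le1$. Examples are the hinge, logistic and Huber losses with $|z|\le1$. We write $\hat L$ for the training loss and $L$ for the test loss.

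We identify a function with its values on the training inputs, and write $\langle u,v\rangle_n=\frac1n\sum_k u_kv_k$, with norm $\|\cdot\|_n$. The parity on a set $S$ is $\chi_S(x)=\prod_{i\in S}x_i$. The letter $C$ denotes large absolute constants, and logarithms are natural.

### 4.2 Problem statement

The network is
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi(w_j;x),\qquad a_j=Q_3(\alpha_j+\xi_j),\qquad w_j=Q(\theta_j).$$
Here $\alpha_j\in\mathbb R$ and $\theta_j\in\mathbb R^D$ are the buffers, and $Q$ is a deterministic rounding map onto a finite set. The $\xi_j$ are drawn independently at each step.

Let $\partial\phi(w;x)\in\mathbb R^D$ be the vector returned by backpropagation through a unit. It need not be a true gradient. Let $f_t$ be the network at step $t$, and let $r_t\in[-1,1]^n$ have entries $-\ell'(f_t(x_k),z_k)$, for any choice of subgradient. With learning rate $\eta$ and $\gamma=\eta/\sqrt m$, BinaryConnect reads
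$$
\begin{aligned}
\alpha_j(t+1)&=\alpha_j(t)+\gamma\,\langle r_t,\phi(w_j(t);\cdot)\rangle_n,\\
\theta_j(t+1)&=\theta_j(t)+\beta\gamma\,a_j(t)\,\langle r_t,\partial\phi(w_j(t);\cdot)\rangle_n .
\end{aligned}\tag{1}
$$
The number $\beta\in[0,1]$ is the ratio of the two learning rates. We run $T$ steps and call $\tau=\gamma T$ the training time. The output $\hat f$ is the network with the smallest training loss among $f_0,\dots,f_{T-1}$.

**Assumption 1.** There is $G\ge1$ such that $|\phi(w;x)|\le G$ and $\|\partial\phi(w;x)\|_\infty\le G$ for all quantized $w$ and all inputs $x$.

Define the *slack* $\Delta_j$ as the $\ell_\infty$ distance from $\theta_j(0)$ to the set $\{\theta:Q(\theta)\ne w_j(0)\}$.

**Assumption 2.** The units are initialized i.i.d. The buffer $\alpha_j(0)\sim\mathcal N(0,\sigma^2)$ is independent of $\theta_j(0)$, and $0<\sigma\le\rho/\sqrt{2\log m}$. There is $b\in(0,1]$ such that $P(\Delta_j\le u\mid w_j(0))\le u/(2b)$ for all $u\ge 0$.

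For example, if $Q=\mathrm{sign}$ and the entries of $\theta_j(0)$ are i.i.d. standard Gaussian or uniform on $[-1,1]$, we can take $b=1/(2D)$. For a large absolute constant $C_0$, define
$$M=C_0\,(G\tau)^5\sigma^{-6}b^{-3}.$$

**Assumption 3.** We have $\tau\ge1$ and $m\ge(nM)^8$, and one of the following holds:

- (a) *Stochastic rounding:* $\zeta>0$ and $\eta\le\zeta/(G^2\tau)$.
- (b) *Rounding to nearest:* $\zeta=0$, $\eta\le1$ and $\beta\le M^{-2}$.

Case (a) allows equal learning rates and arbitrarily small $\zeta$. When $\sigma$ is of order $1/\sqrt{\log m}$, the width enters $M$ through a factor $\log^3m$.

### 4.3 Number of recruited units

Unit $j$ is *recruited* if $|\alpha_j(t)|>\rho$ for some $t\le T$. Let $K$ be the number of recruited units. Any other unit has $a_j(t)=0$ and $w_j(t)=w_j(0)$ at all times.

In Theorems 1 and 2, expectations are conditional on the training set and on all the $w_j(0)$.

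**Theorem 1.** Under Assumptions 1–3, $\ \mathbb E K\le M\sqrt m$.

The architecture permits a variation norm of $\sqrt m$. Theorem 1 says that, in expectation, training never exceeds $M$, whatever the labels are.

**Proof Sketch:** The network is linear in its output weights. This bounds a potential that measures how far the buffers lie outside the dead zone, however the hidden weights move. The potential does not count the recruited units directly, because they might stay near the edge of the dead zone or return to it.

Two facts connect the count to the potential. First, a newly recruited unit keeps its quantized hidden weights for a short time, because of its slack. Second, fix any history of residuals. Given that a Gaussian buffer leaves the dead zone, with constant probability it overshoots by a definite amount within that short time. Each overshoot costs potential. The true history depends on the initialization, but it can be approximated by one of $e^{O(\sqrt m)}$ fixed histories. The full proof is in Appendix A.3. ∎

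### 4.4 Convergence of training loss

Write $\phi_j=\phi(w_j(0);\cdot)$.

**Theorem 2.** Under Assumptions 1–3, for every $c\in\mathbb R^m$,
$$\mathbb E\Big(\hat L(\hat f)-\hat L\big(\textstyle\sum_jc_j\phi_j\big)\Big)_+\le\dfrac{\|c\|_1+2}{\tau}+G\sqrt M\,\big(m^{1/4}\|c\|_2+m^{-1/4}\big).$$

A unit that is never recruited has a small correlation with the average residual. By Theorem 1, almost all units are of this kind, and this rules out poor local minima. The proof is in Appendix A.4.

## 5 Generalization of quantized neural network

In this section $\varepsilon\in(0,1/2)$, $\zeta\le1/4$ and $\sigma=1/(6\sqrt{\log m})$. Quantized networks are trained with step sizes as in case (a) or (b) of Assumption 3. Probabilities are over the data and all the randomness of training. The proofs are in Appendix B.

### 5.1 Test loss

**Theorem 3.** Suppose that Assumptions 1–3 hold. Let $g=\sum_wc(w)\phi(w;\cdot)$ with $\sum_w|c(w)|\le B$, where the sum is over weights with $P(w_j(0)=w)\ge m^{-1/4}$. Let $\mathcal W$ be a fixed set that contains all the $w_j(t)$ with probability at least $1-\varepsilon/2$. If
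$$\tau\ge100(B+1)/\varepsilon^2\qquad\text{and}\qquad n\ge CG^2M^2\varepsilon^{-6}\log(2|\mathcal W|),$$
then $L(\hat f)\le L(g)+\varepsilon$ with probability at least $1-\varepsilon$.

No relation between $g$ and the labels is assumed. Taking $\mathcal W=\{\pm1\}^D$ and $b=1/(2D)$ gives the following.

**Corollary 4.** Let $\phi$ be any unit with $D$ binary weights that satisfies Assumption 1. Let $Q=\mathrm{sign}$, $\theta_j(0)\sim\mathcal N(0,I)$, $m\ge16^D$ and $\tau=100(B+1)/\varepsilon^2$. Suppose that
$$\big(GD(B+1)\log(m)/\varepsilon\big)^C\le n\le m^{1/16}.$$
Then for each $g$ of variation norm at most $B$, we have $L(\hat f)\le L(g)+\varepsilon$ with probability at least $1-\varepsilon$.

The unit may have many layers and binary activations. These are the two extensions raised by Zhang et al. (2022), and Corollary 4 covers them for networks made of parallel units.

### 5.2 Comparison with lazy training

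We take the architecture of Zhang et al. (2022), without biases. A fixed matrix $W_0$ with $D$ rows and i.i.d. standard Gaussian entries is followed by a binary ReLU layer:
$$h(x)=W_0x/\sqrt D,\qquad \phi(w;x)=\mathrm{ReLU}(\langle w,h(x)\rangle),\qquad Q=\mathrm{sign},\qquad\theta_j(0)\sim\mathcal N(0,I).$$

**Theorem 5.** Let $\|x\|_2\le1$ almost surely, in any dimension. Let $g^*=\sum_ic_i\,\mathrm{ReLU}(\langle v_i,\cdot\rangle)$ with $\|v_i\|_2=1$ and $\sum_i|c_i|\le B$. Take
$$D\ge C(B+1)^2/\varepsilon^4,\qquad m=16^D,\qquad\tau=\sqrt D,\qquad n=D^{26}.$$
Then $L(\hat f)\le L(g^*)+\varepsilon$ with probability at least $1-\varepsilon$.

The *full-precision version* of this network has $a_j=\alpha_j$ and $w_j=\theta_j$, and starts from the same buffers.

**Theorem 6.** Let $x=(u,1)/\sqrt{d+1}$ with $u$ uniform on $\{\pm1\}^d$, let $z=\chi_S(u)$, and use the hinge loss. Take $D=\lceil Cd^5/\varepsilon^4\rceil$ and $m=16^D$.

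1. For every $S$, the quantized network with $\tau=\sqrt D$ and $n=D^{26}$ has test loss at most $\varepsilon$ with probability at least $1-\varepsilon$.
2. Let $S$ be uniformly random and $n\le2^{d/2}$. Train the full-precision version by gradient descent with any learning rate $\eta\le1/5$. With probability $1-o(1)$ as $d\to\infty$, every iterate has test loss at least $1-o(1)$.

The zero predictor has test loss 1. In case (a) with $\beta=1$, the two runs can share the data, the initialization, the learning rate and the number of steps.

### 5.3 Comparison with rotation invariant training

Theorem 6 uses exponential width, and its lower bound concerns lazy training. The next separation has neither restriction. Let $d\ge4$ and $x\in\{\pm1\}^d$, and consider the fully connected ternary network with
$$\phi(w;x)=\psi(\langle w,x\rangle),\qquad\psi(y)=\min(\max(y,0),1),\qquad Q=Q_3 .$$
Its hidden activations are binary, since the pre-activations are integers. We set $\partial\phi=\psi'(\langle w,x\rangle)\,x$, with any surrogate derivative satisfying $|\psi'|\le1$. The hidden buffers are i.i.d. $\mathcal N(0,\sigma_1^2)$, where $\sigma_1$ is chosen so that each is rounded to a nonzero value with probability $1/d$. Both layers thus have Gaussian buffers with variance of order $1/\log(\text{fan-in})$.

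**Theorem 7.** Suppose that $\mathbb E\,x_ix_{i'}=0$ for distinct coordinates $i,i'$. Let $k\ge1$ and $g=\sum_{|S|\le k}\hat g(S)\chi_S$ with $\sum_S|\hat g(S)|\le B$. Take
$$m=d^{16k},\qquad\tau=400(2kB+1)/\varepsilon^2,\qquad\big(k(B+1)\log(d)/\varepsilon\big)^C\le n\le d^k .$$
Then $L(\hat f)\le L(g)+\varepsilon$ with probability at least $1-\varepsilon$. For fixed $\zeta$, and $\eta$ of the largest permitted order, training takes $d^{O(k)}$ operations.

**Theorem 8.** Let $x$ be uniform on $\{\pm1\}^d$ and $z=g(x)\in\{\pm1\}$, where $g$ has mean zero and depends on at most $k$ coordinates. Every rotation invariant learner with $n$ samples has expected classification error at least
$$\frac12-\sqrt{\frac{n\log(d+1)}{2\lfloor d/k\rfloor}} .$$

A function $g$ as in Theorem 8 has zero hinge loss. It satisfies Theorem 7 with $B=2^{k/2}$, by Parseval's identity and the Cauchy–Schwarz inequality. Fix $k$ and $\varepsilon$, and let $d\to\infty$. **The quantized network reaches error $\varepsilon$ in polynomial time from $\mathrm{polylog}(d)$ samples. Without rounding, the same network stays at chance level for all $n=o(d/\log d)$**, under any of the training choices in Section 3.2. In particular, isotropic weight noise cannot reproduce the effect of quantization.

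Rounding plays two roles here. It makes the hidden units sparse, and it selects among them. The first role does not suffice: a kernel method on the same sparse units needs $\Omega(\binom dk)$ samples to learn parities in squared error, by Section 3.1.

## 6 Discussion

We have shown that a quantizer with a dead zone regularizes a wide network in variation norm, and that the gain in sample complexity can be exponential. This is consistent with the kernel description of Zhang et al. (2022), which concerns unbiased rounding and a real-valued output layer.

Our results are asymptotic. The polynomial exponents are large, training is full-batch, and the output buffers must be initialized at a scale smaller than the dead zone. We do not claim that this mechanism accounts for the gains observed at practical sizes. Theorem 8 does not cover methods that break rotation invariance in other ways, such as Adam or an explicit $\ell_1$ penalty. Several questions remain:

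1. Our units share no trainable weights. Does Theorem 1 extend to deep fully connected networks?
2. Our proof tolerates the motion of the hidden weights but does not exploit it. When does this motion reduce the required width?
3. Does Theorem 1 hold for rounding to nearest with equal learning rates?

## A Dynamics of quantized training

Throughout this appendix we condition on the training set and on all the $w_j(0)$. The variables $\alpha_j(0)$ and $\Delta_j$, $j\le m$, are then all independent.

### A.1 Two elementary lemmas

**Lemma 9.** Let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma\le1$. If $u\ge0$ and $c+u\le1$, then
$$P(c\le Z\le c+u)\le\frac{2u}{\sigma^2}P(Z\ge c),\qquad P(Z\ge c)\le e^{2u/\sigma^2}P(Z\ge c+u).$$

*Proof.* The ratio of the standard Gaussian density to its upper tail at $y$ is at most $1+y_+$. Hence the ratio for $Z$ is at most $2/\sigma^2$ on $(-\infty,1]$. Integrating over $[c,c+u]$ gives both claims. ∎

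**Lemma 10.** Let $\Omega$ be finite. For each $\omega\in\Omega$, let $X_1^\omega,\dots,X_m^\omega$ be independent with $\mathbb E e^{X_j^\omega}\le1$. Then $\mathbb E\max_\omega\sum_jX_j^\omega\le\log|\Omega|$.

*Proof.* By Jensen's inequality, the left side is at most $\log\sum_\omega\prod_j\mathbb Ee^{X_j^\omega}$. ∎

### A.2 The potential

Let $q(\alpha)=\mathbb E\,Q_3(\alpha+\xi)$ and $\Phi(\alpha)=\int_0^\alpha q$. The function $q$ is odd and vanishes on $[-\rho,\rho]$. For $u>0$ it satisfies $q(\rho+u)=\min(u/(2\zeta),1)$, read as 1 if $\zeta=0$. Thus $\Phi$ is convex, $0\le\Phi(\alpha)\le(|\alpha|-\rho)_+$, and
$$\Phi(\alpha)\ge\kappa^2/2\qquad\text{whenever }0<\kappa\le1\text{ and }|\alpha|\ge\rho+\kappa.\tag{2}$$
Define
$$\Psi_t=\frac1{\sqrt m}\sum_j\Phi(\alpha_j(t)),\qquad\bar f_t=\frac1{\sqrt m}\sum_jq(\alpha_j(t))\,\phi(w_j(t);\cdot).$$
By (1) and convexity, $\Psi_{t+1}-\Psi_t=\gamma\langle r_t,\bar f_t\rangle_n+e_t$ with a remainder $e_t\ge0$. Put
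$$\Lambda=\sum_{t<T}e_t,\qquad N=\gamma\sum_{t<T}\|f_t-\bar f_t\|_n .$$
Then, for all $t\le T$,
$$0\le\Psi_t\le\Psi_0+\gamma\sum_{t'<t}\langle r_{t'},f_{t'}\rangle_n+N+\Lambda.\tag{3}$$

Convexity of the loss gives $\langle r_t,f_t\rangle_n\le\hat L(0)-\hat L(f_t)\le1$. Given the past, the variables $a_j(t)-q(\alpha_j(t))$ are independent and centered. They have variance at most $1/4$, and they vanish when $|\alpha_j(t)|\le\rho$. Together with Assumption 2, this gives
$$\mathbb EN\le\frac{G\tau}2\sqrt{\frac{\mathbb EK}m},\qquad\mathbb E\Psi_0\le\sqrt m\,\sigma e^{-\rho^2/(2\sigma^2)}\le\frac1{\sqrt m}.\tag{4}$$
Since $K\le m$, the maximum $\Psi^*=\max_{t\le T}\Psi_t$ satisfies
$$\mathbb E\Psi^*\le2G\tau+\mathbb E\Lambda.\tag{5}$$

In case (a), $q$ is $1/(2\zeta)$-Lipschitz and each $\alpha_j$ moves by at most $\gamma G$ per step. Hence
$$\Lambda\le\frac{T\sqrt m\,\gamma^2G^2}{4\zeta}=\frac{\eta\tau G^2}{4\zeta}\le\frac14 .$$
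Case (b) is treated in Step 4 below.

### A.3 Proof of Theorem 1

Set
$$J=\Big\lceil\frac{G\tau}b\Big\rceil,\qquad\kappa=\frac{\sigma^2}{32J},\qquad\vartheta=\frac{\kappa^3}{256(G\tau)^3},\qquad\kappa'=\frac{\vartheta\sigma^2}{32}\le\frac\kappa3,$$
and let $s_i=i\tau/J$ for $0\le i\le J$. With $X=G\tau/(\sigma^2b)$, we have $\kappa\ge1/(64X)$ and $M=C_0(G\tau)^2X^3$. For large $C_0$, therefore,
$$\frac{50(G\tau)^2}{\kappa^3}\le M,\qquad\frac{12(G\tau)^2}{\kappa'}\le M^2,\qquad\frac{2G\tau}{\vartheta b}\le M^2.\tag{6}$$

**Step 1: a finite set of histories.** Let $p:[0,\tau]\to\mathbb R^n$ be the linear interpolation of $p(\gamma t)=\gamma\sum_{t'<t}r_{t'}$. Each coordinate of $p$ is 1-Lipschitz and starts at zero.

Let $\bar\alpha_j$ be the linear interpolation of $\bar\alpha_j(\gamma t)=\alpha_j(t)$. It is $G$-Lipschitz. As long as $w_j$ has not changed, it equals
$$y_j(s)=\alpha_j(0)+\langle p(s),\phi_j\rangle_n .$$

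Let $\delta=\kappa'/(2G)$, and call the multiples of $\delta$ nodes. Let $\mathcal P$ be the set of continuous paths that start at zero and whose coordinates have slope $\pm1$ between consecutive nodes. Extend $p$ as a constant beyond $\tau$. Choosing the slopes greedily, we find $\hat p\in\mathcal P$ whose coordinates are within $\delta$ of those of $p$ at each node, and hence within $\kappa'/G$ everywhere. By (6) and $\sqrt m\ge nM^2$,
$$\log|\mathcal P|\le n\lceil\tau/\delta\rceil\log2\le\frac{3nG\tau}{\kappa'}\le\frac{\sqrt m}{4G\tau}.\tag{7}$$

**Step 2: overshoot for a fixed history.** Fix a deterministic $\tilde p\in\mathcal P$, and put
$$\tilde y_j(s)=\alpha_j(0)+\langle\tilde p(s),\phi_j\rangle_n,\qquad R_{j,i}=\max_{s\le s_i}|\tilde y_j(s)|.$$
Define the events
$$
\begin{aligned}
\mathcal A_j&=\{R_{j,J}\ge\rho-\kappa\},\\
\mathcal B_j&=\mathcal A_j\cap\{R_{j,i}\notin[\rho-\kappa,\rho+3\kappa)\text{ for all }1\le i\le J\}\cap\{\Delta_j>b\}.
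\end{aligned}
$$
We claim that
$$P(\mathcal B_j)\ge P(\mathcal A_j)/4.\tag{8}$$

Write $R_{j,i}=\max(\alpha_j(0)+U_+,\,-\alpha_j(0)+U_-)$, where $U_\pm=\max_{s\le s_i}\pm\langle\tilde p(s),\phi_j\rangle_n$ are deterministic and nonnegative. Each event $\{\pm\alpha_j(0)+U_\pm\ge\rho-\kappa\}$ is contained in $\mathcal A_j$. Lemma 9 then gives
$$P\big(\pm\alpha_j(0)+U_\pm\in[\rho-\kappa,\rho+3\kappa)\big)\le8\kappa\sigma^{-2}P(\mathcal A_j).$$
The sum of these bounds over both signs and all $i$ is $P(\mathcal A_j)/2$. The event $\{\Delta_j>b\}$ is independent of $\alpha_j(0)$ and has probability at least $1/2$. This proves (8).

It follows that
$$\mathbb E\exp\big(\tfrac18\mathbf 1_{\mathcal A_j}-\mathbf 1_{\mathcal B_j}\big)\le1+P(\mathcal B_j)\big(3(e^{1/8}-1)-(1-e^{-7/8})\big)\le1 .$$

Now evaluate these events at the random path $\hat p$, for which $|\tilde y_j-y_j|\le\kappa'$. Let $K'$ be the number of $j$ for which $\mathcal B_j$ holds. A recruited unit follows $y_j$ up to and including the first step with $|\alpha_j(t)|>\rho$, so it satisfies $\mathcal A_j$. Lemma 10 with $\Omega=\mathcal P$, together with (7), yields
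$$\mathbb EK\le8\,\mathbb EK'+2\sqrt m.\tag{9}$$

**Step 3: each overshoot costs potential.** Suppose that $\mathcal B_j$ holds at $\hat p$. Let $i\ge1$ be the first index with $R_{j,i}\ge\rho-\kappa$. Then $R_{j,i}\ge\rho+3\kappa$.

If $i\ge2$, then $|y_j|<\rho$ on $[0,s_{i-1}]$. By induction on $t$, we get $a_j(t)=0$ whenever $\gamma t\le s_{i-1}$. So for any value of $i$, and all $t$ with $\gamma t\le s_i$,
$$\|\theta_j(t)-\theta_j(0)\|_\infty\le G(s_i-s_{i-1})\le b<\Delta_j .$$
The weights $w_j$ are therefore unchanged at these steps, and $\bar\alpha_j=y_j$ on $[0,s_i]$. In particular, $|\bar\alpha_j|\ge\rho+2\kappa$ at some time.

Since $\bar\alpha_j$ is $G$-Lipschitz, $|\bar\alpha_j|\ge\rho+\kappa$ on a subinterval of $[0,\tau]$ of length $\kappa/G$. By (2) and the convexity of $\Phi$,
$$K'\,\frac{\kappa^3}{2G}\le\sum_j\int_0^\tau\Phi(\bar\alpha_j(s))\,ds\le\sqrt m\,\tau\,\Psi^* .$$
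With (5), this gives
$$\frac{\mathbb EK'}{\sqrt m}\le\frac{2G\tau}{\kappa^3}\,(2G\tau+\mathbb E\Lambda).\tag{10}$$

**Step 4: the remainder in case (b).** Here $\rho=1/2$ and $\Phi(\alpha)=(|\alpha|-\frac12)_+$. By (6), $\gamma G\le G/\sqrt m\le\kappa'$. Unit $j$ contributes to $e_t$ only if $\big||\alpha_j(t)|-\frac12\big|\le\kappa'$, and then it contributes at most $\gamma G/\sqrt m$.

For $\tilde p\in\mathcal P$ and a node $s\le\tau$, define
$$\mathcal C_j=\mathcal A_j\cap\Big(\{\Delta_j\le\beta G\tau\}\cup\big\{\big||\tilde y_j(s)|-\tfrac12\big|\le3\kappa'\big\}\Big).$$
A unit contributing to $e_t$ satisfies $\mathcal C_j$ at $\hat p$ and at the last node $s\le\gamma t$. Indeed, it is either recruited or follows $y_j$, so it satisfies $\mathcal A_j$. If also $\Delta_j>\beta G\tau$, then $w_j$ never changes, so $|\alpha_j(t)-\tilde y_j(s)|\le2\kappa'$.

For fixed $\tilde p$ and $s$, we have
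$$P\big(|\tilde y_j(s)-\tfrac12|\le3\kappa'\big)\le12\kappa'\sigma^{-2}P(\mathcal A_j).$$
When $\langle\tilde p(s),\phi_j\rangle_n\ge0$, this follows from Lemma 9 as in Step 2. Otherwise the probability is at most its value at $s=0$, because the Gaussian density is symmetric and unimodal. The same bound holds at $-\frac12$. By Assumption 2, (6) and (8),
$$P(\mathcal C_j)\le\Big(\frac{\beta G\tau}{2b}+\frac{24\kappa'}{\sigma^2}\Big)P(\mathcal A_j)\le\vartheta P(\mathcal A_j)\le4\vartheta P(\mathcal B_j).$$
Since $16\vartheta\le1$, we obtain
$$\mathbb E\exp\big(\mathbf 1_{\mathcal C_j}-16\vartheta\mathbf 1_{\mathcal B_j}\big)\le1+(e-1)P(\mathcal C_j)-8\vartheta P(\mathcal B_j)\le1 .$$
There are at most $|\mathcal P|^2$ pairs $(\tilde p,s)$. Lemma 10, (7) and (10) give
$$\mathbb E\Lambda\le\frac{G\tau}{\sqrt m}\big(16\vartheta\,\mathbb EK'+2\log|\mathcal P|\big)\le\frac{2G\tau+\mathbb E\Lambda}{8G\tau}+\frac12 .$$
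As $\Lambda$ is bounded, this implies $\mathbb E\Lambda\le1$.

**Step 5: conclusion.** In both cases $\mathbb E\Lambda\le1$. By (9), (10) and (6),
$$\mathbb EK\le\big(48(G\tau)^2\kappa^{-3}+2\big)\sqrt m\le M\sqrt m.\qquad∎$$

### A.4 Proof of Theorem 2

Let $g_c=\sum_jc_j\phi_j$. Convexity gives $\hat L(f_t)-\hat L(g_c)\le\langle r_t,g_c-f_t\rangle_n$. We multiply by $\gamma$, sum over $t<T$, and use (3) at $t=T$:
$$\tau\big(\hat L(\hat f)-\hat L(g_c)\big)\le\sum_j|c_j|\,|\langle p(\tau),\phi_j\rangle_n|+\Psi_0+N+\Lambda .$$
If unit $j$ is not recruited, then $\langle p(\tau),\phi_j\rangle_n=\alpha_j(T)-\alpha_j(0)$, which has absolute value at most $\rho+|\alpha_j(0)|$. For any unit, the absolute value is at most $G\tau$. The sum on the right is therefore at most
$$\sum_j|c_j|\big(\rho+|\alpha_j(0)|\big)+G\tau\sqrt K\,\|c\|_2 .$$
All terms are nonnegative, and $\rho+\mathbb E|\alpha_j(0)|\le1$. Taking expectations and using (4), Theorem 1 and $\mathbb E\Lambda\le1$ proves the claim. ∎

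## B Generalization and lower bounds

### B.1 Proof of Theorem 3

Let $\pi(w)=P(w_j(0)=w)$, and set $c_j=c(w_j(0))/(m\,\pi(w_j(0)))$. Over the initialization,
$$\mathbb E\sum_j|c_j|\le B,\qquad\mathbb E\sum_jc_j^2=\sum_w\frac{c(w)^2}{m\,\pi(w)}\le B^2m^{-3/4}.$$
For each $x$, the sum $\sum_jc_j\phi_j(x)$ has mean $g(x)$ and variance at most $G^2B^2m^{-3/4}$. Theorem 2 and the Lipschitz property of the loss give
$$\mathbb E\big(\hat L(\hat f)-\hat L(g)\big)_+\le\frac{B+2}\tau+3(B+1)G\sqrt M\,m^{-1/8}\le\frac{5(B+1)}\tau\le\frac{\varepsilon^2}{20}.$$
Here we used $m^{1/8}\ge M$ and $\sqrt M\ge G\tau$. By Markov's inequality, $\hat L(\hat f)\le\hat L(g)+\varepsilon/2$ except with probability $\varepsilon/10$.

By Theorem 1, $K\le5M\sqrt m/\varepsilon$ except with probability $\varepsilon/5$. Let $\mathcal F$ be the class of combinations of the units $\phi(w;\cdot)$, $w\in\mathcal W$, with variation norm at most $5M/\varepsilon$. Then $\hat f\in\mathcal F$ except with probability $7\varepsilon/10$.

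Let $\Gamma(f)=(L-\hat L)(f)-(L-\hat L)(0)$. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991), and the maximal inequality for $2|\mathcal W|$ sub-Gaussian variables give
$$\mathbb E\sup_{f\in\mathcal F}|\Gamma(f)|\le4\cdot\frac{5M}\varepsilon\cdot G\sqrt{\frac{2\log(2|\mathcal W|)}n}.$$
Also $\mathbb E|\Gamma(g)|\le BG/\sqrt n$, and $B\le M$. By the assumption on $n$, these two expectations sum to at most $\varepsilon^2/10$. Hence $\sup_{\mathcal F}|\Gamma|+|\Gamma(g)|\le\varepsilon/2$ except with probability $\varepsilon/5$.

Finally, $L(\hat f)-L(g)=\hat L(\hat f)-\hat L(g)+\Gamma(\hat f)-\Gamma(g)$, and the failure probabilities sum to $\varepsilon$. ∎

### B.2 Proof of Theorem 5

Let $w_i^*=\mathrm{sign}(W_0v_i)$. Over $W_0$, the variable $\sqrt{\pi/(2D)}\,\langle w_i^*,h(x)\rangle$ is an average of $D$ i.i.d. terms. It has mean $\langle v_i,x\rangle$ and variance at most $\pi/(2D)$. Hence
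$$g=\sqrt{\pi/(2D)}\sum_ic_i\,\phi(w_i^*;\cdot)$$
has variation norm at most $B$ and satisfies $\mathbb E|g(x)-g^*(x)|\le2B/\sqrt D\le\varepsilon^2/9$. Thus $L(g)\le L(g^*)+\varepsilon/3$ except with probability $\varepsilon/3$.

To meet Assumption 1, replace $h(x)$ by zero whenever $\|h(x)\|_2>5$. For each $x$, this event has probability at most $e^{-8D}$ over $W_0$, by Gaussian concentration. The replacement therefore changes the training run with probability at most $ne^{-8D}$.

Every network, and also $g$, is bounded in absolute value by $\sqrt{mD}\,\|h(x)\|_2$. The largest resulting change in their test losses thus has expectation at most $\sqrt{mD}\,e^{-4D}\le e^{-2D}$. Altogether, the replacement costs at most $\varepsilon/3$ in loss and $\varepsilon/3$ in probability.

Now condition on $W_0$, and apply Theorem 3 to the modified network with accuracy $\varepsilon/3$. We have $G=5\sqrt D$, $b=1/(2D)$ and $\mathcal W=\{\pm1\}^D$. Each $w$ has initial probability $2^{-D}=m^{-1/4}$. Since $\tau=\sqrt D$ and $\sigma^{-2}=O(D)$, we get $M=O(D^{11})$. Since $\varepsilon^{-6}\le D^{3/2}$, the required sample size is $O(D^{25.5})$. The conditions on $n$, $\tau$ and $m$ all hold when the constant in the lower bound on $D$ is large. ∎

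### B.3 Proof of Theorem 6

**Part 1.** The parity is a function of $y=\sum_{i\in S}u_i$. Its piecewise linear interpolation is $\pm1$ plus at most $d$ terms $c\,\mathrm{ReLU}(y-y_0)$ with $|c|\le2$ and $|y_0|\le d$. Each term, and the constant, is $O(d^{3/2})$ times a ReLU of $x$ with a unit weight vector. Theorem 5 applies with $B=O(d^{5/2})$.

**Part 2.** We use a standard lazy training argument, in the style of Ji and Telgarsky (2020). Let $V=(\alpha,\theta)$ collect the parameters, with initial value $V_0$. Note that $\log m\ge d^5$. Gaussian tail bounds, Chebyshev's inequality and union bounds show that, with probability $1-o(1)$, the following hold for all $2^d$ inputs:

- The singular values of $W_0/\sqrt D$ lie in $[1/2,2]$.
- We have $\max_j|\alpha_j(0)|\le1$, $|f(V_0;x)|\le1$ and $\|\nabla f(V_0;x)\|_2^2\le7$.
- At most $4m^{2/3}$ units have $|\langle\theta_j(0),h(x)\rangle|\le m^{-1/3}$.
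- Each entry $H_{xx'}=\langle\nabla_\alpha f(V_0;x),\nabla_\alpha f(V_0;x')\rangle$ is within $8^{-d}$ of its mean given $W_0$.

*The Gram matrix.* That mean is the arc-cosine kernel $\|h(x)\|_2\|h(x')\|_2\sum_lb_l\,\omega_{xx'}^l$, where $\omega_{xx'}$ is the cosine of the angle between $h(x)$ and $h(x')$. The coefficients $b_l$ are nonnegative. The series has second derivative $1/(2\pi\sqrt{1-\omega^2})$, so $b_l=\Theta(l^{-5/2})$ for even $l$.

Distinct inputs satisfy $|\langle x,x'\rangle|\le1-2/(d+1)$. By the bound on the singular values, $|\omega_{xx'}|\le1-\Omega(1/d)$. Thus, for some even $l=O(d^2)$, the off-diagonal entries of $(\omega_{xx'}^l)$ are at most $2^{-d-1}$, and this matrix is at least $I/2$. The other terms of the series are positive semidefinite. Therefore $\lambda_{\min}(H)=\Omega(d^{-5})$.

It follows that there is $V^*$ with $\langle\nabla f(V_0;x_k),V^*-V_0\rangle=4z_k$ for all $k$, and
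$$\|V^*-V_0\|_2\le R:=Cd^{5/2}2^{d/4}.$$

*Linearization.* Let $\|V-V_0\|_2\le2R$, which is at most $2^d$ for large $d$. For each input, at most $4(1+4^d)m^{2/3}$ units change the sign of their pre-activation. Hence
$$\|\nabla f(V;x)-\nabla f(V_0;x)\|_2\le C2^dm^{-1/6}\le8^{-d}.$$
Integrating along the segment from $V_0$, we see that $f(V;x)$ is within $4^{-d}$ of its linearization at $V_0$. Consequently,
$$z_k\big(f(V;x_k)+\langle\nabla f(V;x_k),V^*-V\rangle\big)\ge2\qquad\text{for all }k.$$

*The iterates stay close.* Suppose that $\|V_t-V^*\|_2\le R$. The hinge loss has a nonzero subgradient at example $k$ only if $z_kf(V_t;x_k)\le1$, and in that case $z_k\langle\nabla f(V_t;x_k),V^*-V_t\rangle\ge1$. With $\mu=\frac1n\sum_k|r_{t,k}|\le1$, we get
$$\|V_{t+1}-V^*\|_2^2\le\|V_t-V^*\|_2^2-2\eta\mu+9\eta^2\mu^2\le R^2 .$$
By induction, $\|V_t-V_0\|_2\le2R$ for all $t$.

*The test loss.* The hinge loss is at least $1-zf$. So for every $t$,
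$$1-L(f(V_t;\cdot))\le\big|\mathbb E_u[\chi_Sf(V_0;\cdot)]\big|+2R\,\big\|\mathbb E_u[\chi_S\nabla f(V_0;\cdot)]\big\|_2+4^{-d}.$$
By Parseval's identity, the average of the right side over $S$ is at most $(1+6R)2^{-d/2}+4^{-d}=o(1)$. Markov's inequality finishes the proof. ∎

### B.4 Proof of Theorem 7

We check the hypotheses of Theorem 3 with accuracy $\varepsilon/2$ and $G=1$. The bounds on $n$ imply $\varepsilon\ge d^{-k}$, so events of probability $O(m^{-2})$ are negligible.

**The teacher.** Let $|S|=s\ge1$, and let $w$ be uniform among the sign vectors supported on $S$. The substitution $w_i\mapsto w_ix_i$ gives $\mathbb E_w[\chi_S(w)\psi(\langle w,x\rangle)]=\mu_s\chi_S(x)$, where
$$\mu_s=2^{-s}\sum_{l<s/2}(-1)^l\binom sl=\pm2^{-s}\binom{s-1}{\lfloor(s-1)/2\rfloor}.$$
Thus $|\mu_s|\ge1/(2s)$. The constant function is $1=\psi(x_1)+\psi(-x_1)$. So $g$ has variation norm at most $2kB$, using units with at most $k$ nonzero weights. Each such unit has initial probability at least $(2d)^{-k}/4\ge m^{-1/4}$.

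**The initialization.** The choice of $\sigma_1$ gives $\sigma_1\le1$ and $\sigma_1^{-2}\le8\log d$. Let $u=1/(16\log d)$. By Lemma 9, a hidden buffer exceeds $\frac12-u$ in absolute value with probability at most $e/d$. Let $H_j$ count such buffers in unit $j$ at initialization. Then $\mathbb Ee^{H_j}\le e^{e(e-1)}\le107$, and therefore
$$P\big(\max_jH_j>3\log m\big)\le107/m^2.$$

We may thus condition each unit on $\|w_j(0)\|_0\le3\log m$. This changes the joint law by at most $107/m^2$ in total variation. It keeps the units i.i.d., and only increases the probabilities of the teacher's units.

Fix $w_j(0)$ and $v\le u$. By Lemma 9, the buffer of a nonzero weight is within $v$ of $\pm\frac12$ with conditional probability at most $v/u$. For a zero weight, this probability is at most $(v/u)(e/d)/(1-1/d)\le4v/(ud)$. Hence
$$P(\Delta_j\le v\mid w_j(0))\le(3\log m+4)\,v/u .$$
The bound is trivial for $v>u$. So Assumption 2 holds with $2b=u/(3\log m+4)$.

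**The units stay sparse.** Let $x^{(i)}\in\{\pm1\}^n$ list coordinate $i$ of the training inputs, and set $s_0=\lfloor2\tau^2/u^2\rfloor+1$. By Hoeffding's inequality,
$$|\langle x^{(i)},x^{(i')}\rangle_n|\le1/s_0\qquad\text{for all }i\ne i',$$
except with probability $d^2e^{-n/(2s_0^2)}\le\varepsilon/8$. On this event, the Gram matrix of any $s_0$ of these vectors has operator norm at most 2.

By (1), for each $j$ and $t$ there is $\nu\in[-\tau,\tau]^n$ such that $\theta_{ji}(t)-\theta_{ji}(0)=\langle\nu,x^{(i)}\rangle_n$ for all $i$. The squares of any $s_0$ of these displacements sum to at most $2\tau^2<s_0u^2$. So fewer than $s_0$ buffers of the unit are displaced by $u$ or more, and $\|w_j(t)\|_0\le H_j+s_0$.

We can therefore take $\mathcal W$ to be the set of ternary vectors with at most $3\log m+s_0$ nonzero entries. It satisfies $\log|\mathcal W|\le(3\log m+s_0)\log(2d+1)$.

**Conclusion.** Since $\log m=16k\log d$, both $M$ and $\log|\mathcal W|$ are polynomial in $k$, $B+1$, $\log d$ and $1/\varepsilon$. The sample size condition of Theorem 3 holds for large $C$. Moreover, $n\ge M$ gives $m\ge n^{16}\ge(nM)^8$. Training takes $T=\tau\sqrt m/\eta$ steps of cost $O(nmd)$ each, which is $d^{O(k)}$ in total. ∎

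### B.5 Proof of Theorem 8

Let $X$ be the matrix whose rows are the training inputs, let $x$ be the test input, and put $Y=Xx$. Suppose that two points $x,x'$ of the cube satisfy $Xx=Xx'$. The reflection along $x-x'$ fixes the training inputs and exchanges $x$ and $x'$. By rotation invariance, the prediction $\hat z\in\{\pm1\}$ is therefore independent of $x$ given $(X,Y)$.

Choose $\lfloor d/k\rfloor$ disjoint blocks $I_l$ of $k$ coordinates, with $I_1$ containing the coordinates on which $g$ depends. The blocks of $x$ are independent of each other and of $X$. Each entry of $Y$ takes at most $d+1$ values. Writing $\mathrm I$ for mutual information, we obtain
$$\sum_l\mathrm I(x_{I_l};Y\mid X)\le\mathrm I(x;Y\mid X)\le n\log(d+1).$$
The terms on the left are equal, by symmetry under permutations of the coordinates. The data processing inequality gives
$$\mathrm I(g(x);\hat z)\le\mathrm I(x_{I_1};X,Y)\le\frac{n\log(d+1)}{\lfloor d/k\rfloor}.$$
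Under the product of their marginal laws, $g(x)$ and $\hat z$ disagree with probability $1/2$. Pinsker's inequality gives the claim. ∎
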